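# Sampling the Outlier-Free Gaussian Process Posterior with Few Expert Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Gaussian processes (GPs) limit the influence of outliers without removing it, and recent work therefore asks a domain expert to inspect part of the data. We determine how much inspection is needed to remove this influence. Suppose that an unknown number $q$ of the $n$ responses are arbitrary outliers, that the clean data follow a GP model with known kernel and Gaussian noise level, and that a reliable expert can confirm, correct or discard any response on request.

For every kernel and design, we give an algorithm that draws from the posterior that a review of all $n$ responses would produce. It has expected total variation error at most $\delta$ and makes $\tilde O(1+q+\Lambda)$ queries in expectation, with polylogarithmic dependence on $1/\delta$. Here $\Lambda$ is the sum of the posterior standard deviations at the inputs, each in noise units and capped at one. It satisfies $\Lambda\le q+\sqrt{nd}$, where $d$ is the effective dimension. With exact corrections, the outliers may be placed after seeing the data. Positions that are discarded or down-weighted must be fixed beforehand.

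The bound is optimal up to logarithms at inverse-polynomial accuracy, for every design and every kernel with a fixed positive constant diagonal. With exact corrections, we also obtain computation-aware GPs with fixed actions that stay calibrated under arbitrary contamination, and a regret bound for finite-domain Bayesian optimization that does not depend on the outliers.

## 1 Introduction

Gaussian processes are used in regression and Bayesian optimization (BO) largely because they provide a full posterior distribution. Credible bands, the probability that a design is optimal, and Thompson samples all depend on the joint law of the function at many inputs. Large experimental campaigns, however, contain faulty measurements, and these distort that law.

Sinaga, Martinelli and Kaski [1] address this with robust computation-aware GPs (RCaGP). They combine the robust conjugate update of [2] with the approximation-aware inference of [3, 4], and show that the effect of a single outlier on the posterior is bounded. They also propose that a domain expert label and correct some outliers, and they use the answers to build the prior mean.

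Two questions remain. The first is whether the influence of many outliers can be made negligible. Bounded influence does not achieve this, since about $\sqrt n$ outliers of the size of the noise already move a sample mean by one standard deviation. The second is how much work the expert must do. Outliers may look exactly like clean observations, so finding most of them can require inspecting most of the data.

We show that they need not be found. If $q$ and $d$ are polynomially smaller than $n$, a review of a vanishing fraction of the data yields a random function with essentially the law that a complete review would give.

**Contributions.** We assume Gaussian noise, known hyperparameters, uncorrupted inputs and the expert model of Section 2. This work

1. **(Methodological)** introduces an adaptive audit that samples $\mathcal N(Az,I)$ to high accuracy while reading few entries of a bounded vector $z$. For $\|A\|\le1$, the coefficient of $\|z\|^2$ in its cost is only logarithmic in the dimension (Theorem 4.1).
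2. **(Theoretical)** proves that $\tilde O(1+q+\Lambda)$ queries suffice to sample the fully reviewed posterior, without knowing $q$ (Theorem 4.2). A lower bound matches this at inverse-polynomial accuracy, for every design and every kernel with a fixed positive constant diagonal (Theorem 4.3).
3. **(Applications)** uses exact corrections to obtain calibrated computation-aware posteriors for fixed actions, and an outlier-free regret bound for batched BO on finite domains (Section 5).

## 2 Background

**Robust and computation-aware GPs.** Fix inputs $X=(x_1,\dots,x_n)$ and a prior $\mathcal{GP}(0,k)$ with Gram matrix $K\ne0$. We rescale so that the noise variance is one. The effective dimension is $d=\operatorname{tr}K(K+I)^{-1}$.

Given an action matrix $S\in\mathbb R^{n\times i}$ of rank $i$, the computation-aware GP (CaGP) conditions the prior on the projected responses $S^\top y$ [3, 4]. RCaGP additionally down-weights responses that are far from the prior mean. Robustness in [1, 2] is measured by the posterior influence function, a Kullback–Leibler (KL) divergence between the uncontaminated and contaminated posteriors.

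**Expert feedback.** The learner sees reported responses $\tilde y\in\mathbb R^n$. A *query* at index $j$ returns a verdict $(y_j,w_j)\in\mathbb R\times[0,1]$, meaning that $y_j$ is an observation with noise variance $1/w_j$. This covers four kinds of answer:

- a confirmation, $(y_j,w_j)=(\tilde y_j,1)$;
- an exact correction, with $w_j=1$;
- a noisier correction, with $0<w_j<1$;
- a bare outlier label, with $w_j=0$ and, by convention, $y_j=0$.

The number of outliers is $q=\#\{j:(y_j,w_j)\neq(\tilde y_j,1)\}$. We say that *corrections are exact* when all $w_j=1$.

Our target is the *reviewed posterior*
$$\Pi(df)\propto\exp\Big(-\tfrac12\sum_j w_j(y_j-f(x_j))^2\Big)\,\mathcal{GP}(0,k)(df).$$
With exact corrections, it is the posterior given the uncontaminated data. With labels only, it is the posterior of an oracle that discards exactly the outliers. Let $s_j^2$ be the variance of $f(x_j)$ under $\Pi$, and put
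$$\Lambda=\sum_{j=1}^n\min(1,s_j).$$
Lemma B.1 shows that $\Lambda\le q+\sqrt{nd}$.

**Assumption 2.1.** The weights $w_j$ are deterministic but unknown. When $w_j>0$, we have $y_j=f_0(x_j)+\xi_j/\sqrt{w_j}$, where $\xi\sim\mathcal N(0,I)$. Either $f_0\sim\mathcal{GP}(0,k)$ independently of $\xi$, in which case we set $R=0$, or $f_0$ is fixed and has RKHS norm at most a known $R$.

The vector $\tilde y$ may depend in any way on $f_0$, $y$ and $w$. It is fixed before the learner draws its random numbers.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ and $c$ are positive absolute constants, and $\delta\in(0,1/2)$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters. Repeated queries at the same index are counted once.

## 3 Expert-Audited Gaussian Processes

After whitening, a posterior draw has the form $\mathcal N(Ay,I)$ with $\|A\|\le1$. Since $A\tilde y$ is known, the main task is to sample $\mathcal N(Az,I)$ for a sparse unknown vector $z$. Sections 3.1 and 3.2 do this for bounded $z$. Section 3.3 handles unbounded outliers and unknown weights.

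### 3.1 Self-exciting audits

Let $A\in\mathbb R^{r\times n}$ have columns $a_j$ and satisfy $\|A\|\le1$. Let $z\in[-B,B]^n$ be accessible through queries to its entries. Fix $\tau>0$ and put $\eta=\log(nr(3+2nB^2))$.

The audit runs in continuous time and maintains a matrix $M(t)$, starting from $M(0)=0$. Each index $j$ has a clock that rings at rate
$$p_j(t)=B\sqrt{\eta/\tau}\,\|a_j\|+\frac{a_j^\top W(t)a_j}{\tau},\qquad W(t)=\frac1r\exp\Big(\frac{\eta M(t-)}{\tau}-\eta tI\Big).\tag{1}$$
When clock $j$ rings, we query $z_j$, record the vector $v=z_ja_j/p_j(t)$, and add $vv^\top$ to $M$. Each outlier found therefore raises the audit rate at points with similar features.

The audit stops at the first time $\zeta$ at which $t=1$, or $\|M(t)\|>2\tau$, or $n$ rings have occurred. If $\zeta<1$, we query all entries. The output consists of the recorded vectors $v_1,\dots,v_N$, the matrix $M=\sum_l v_lv_l^\top$, and the remainder $b=(1-\zeta)Az$. The remainder is known in either case.

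### 3.2 From audits to Gaussian draws

The vector $b+\sum_lv_l$ is unbiased for $Az$, but its error is not Gaussian. We add noise designed to make the total error Gaussian.

Put $L=2\log(4n/\delta)$ and run the audit with $\tau=1/(3L)$. Let $\varphi$ be the standard normal density. Independently draw $g_0\sim\mathcal N(0,I_r)$ and scalars $g_1,\dots,g_N$ with density proportional to $(1+g/\sqrt L)_+\,\varphi(g)$. Return
$$\mathrm{Sample}(A,z)=b+\sqrt L\sum_{l=1}^Ng_lv_l+(I-LM)^{1/2}g_0.\tag{2}$$
Lemma A.1 shows that $LM\preceq I$, so this is well defined.

### 3.3 Expert-guided mean and posterior sampling

Write $K=\Phi\Phi^\top$, where $\Phi$ has $r=\operatorname{rank}K$ columns and rows $\phi_j^\top$. Under the prior, $f(X)=\Phi\beta$ with $\beta\sim\mathcal N(0,I_r)$. For a set $J$ of queried indices, define
$$P_J=I+\sum_{j\in J}w_j\phi_j\phi_j^\top+\sum_{j\notin J}\phi_j\phi_j^\top,\qquad a_j=P_J^{-1/2}\phi_j.$$
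Let $A_J$ have columns $a_j$ for $j\notin J$ and zero columns for $j\in J$. Then $\|A_J\|\le1$. Set
$$\ell=\log\frac{(2+R)(2+\|K\|)n}{\delta},\qquad \nu=\lceil10\ell\rceil,\qquad B_0=2R+20\sqrt\ell.$$

**Algorithm 1.**

1. *Expert-guided mean.* Start with $Z=\emptyset$. While some $j\notin Z$ has posterior variance above one given the verdicts on $Z$, query the smallest such $j$ and add it to $Z$. Let $m$ be the resulting posterior mean. Let $\operatorname{clip}_j$ be the projection onto $[m(x_j)-B_0,\,m(x_j)+B_0]$.

2. *Screening.* Start with $J=Z$ and perform $\nu$ rounds. In each round, hold $J$ fixed and run $\nu$ independent audits with $A=A_J$, $B=1$ and $\tau=1/24$. In each audit, $z_j$ is a fresh uniform sign if $j\notin J$ and $w_j<1$, and is zero otherwise. At the end of the round, add all queried indices to $J$.

3. *Sampling.* Hold $J$ fixed, start from $\theta=0$, and perform $\nu$ steps. In each step, draw $\chi\sim\mathcal N(0,I_n)$. Put $z_j=0$ on $J$, and for $j\notin J$ define
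$$u_j=w_jy_j+(1-w_j)a_j^\top\theta+\sqrt{1-w_j}\,\chi_j,\qquad z_j=\operatorname{clip}_j(u_j)-\operatorname{clip}_j(\tilde y_j).\tag{3}$$
These values are computed only when $j$ is queried. Using (2) with $B=2B_0$ and accuracy $\delta/(4\nu)$, update
$$\theta\leftarrow\sum_{j\in J}w_jy_ja_j+\sum_{j\notin J}\operatorname{clip}_j(\tilde y_j)a_j+\mathrm{Sample}(A_J,z).$$

Return $F(X)=\Phi P_J^{-1/2}\theta$, extended to other inputs by the conditional prior.

Each audit has at most $n$ rings, and each ring requires at most one new $r\times r$ matrix exponential.

## 4 Theoretical Analysis

Theorem 4.1 analyzes the Gaussian sampler. Theorem 4.2 is the main result, and Theorem 4.3 gives the corresponding lower bounds.

**Theorem 4.1.** *Let $\|A\|\le1$ and $z\in[-B,B]^n$. The law of (2) is within total variation distance $\delta$ of $\mathcal N(Az,I_r)$. The expected number of queries is at most*
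$$C\log\Big(\frac{nr(2+B)}{\delta}\Big)\Big(1+\|z\|^2+B\sum_j\|a_j\|\Big).$$

The sampler is not told $\|z\|$. A matrix potential shows that the rates (1) adjust to it automatically. For accuracy, we show that (2) would be exactly Gaussian if the $g_l$ had the signed density $(1+g/\sqrt L)\varphi(g)$, whose negative part is exponentially small. The proof is in Appendix A.

Let $Q$ denote the law of the output of Algorithm 1 given $(\tilde y,y,w)$.

**Theorem 4.2.** *For every kernel and design, the following hold.*

*(i) For every $(\tilde y,y,w)$, the expected number of queries made by Algorithm 1 is at most*
$$C(1+R)^2\ell^3\,(1+q+\Lambda).$$

*(ii) Under Assumption 2.1,*
$$\mathbb E\Big[\sup_{\tilde y\in\mathbb R^n}\mathrm{TV}(Q,\Pi)\Big]\le\delta.$$

The accuracy guarantee holds for any number of outliers of any size, and it covers all events involving the sampled function. The number of outliers affects only the cost. For the squared exponential kernel on a bounded set of fixed dimension, $d$ is polylogarithmic in $n$ [5], so the cost is $\tilde O(q+\sqrt n)$ for fixed $R$.

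In the proof, Stage 1 confines the relevant values to a narrow band. Stage 2 ensures that undiscovered outliers account for at most half of the apparent precision in any direction. Stage 3 is then a rapidly mixing Gibbs sampler. Appendix B gives the details.

The guarantee also holds in the divergence used for posterior influence. With probability $1/n$, review everything and sample $\Pi$ directly. This adds at most one expected query, and Appendix B shows that the resulting law $Q'$ satisfies
$$\mathbb E\Big[\sup_{\tilde y}\mathrm{KL}(\Pi\,\|\,Q')\Big]\le(1+\log n)\,\delta.\tag{4}$$

For the lower bounds, take exact corrections and $f_0\sim\mathcal{GP}(0,k)$. A *contamination* is a conditional law of $\tilde y$ given $(f_0,y)$. An adaptive randomized algorithm is *$\delta$-accurate* if its output law satisfies $\mathbb E\,\mathrm{TV}(Q,\Pi)\le\delta$ under every contamination.

**Theorem 4.3.** *In this setting, consider any $\delta$-accurate algorithm.*

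*(a) For every $K$, it makes at least $\Lambda/3-2n\delta$ expected queries on uncontaminated data.*

*(b) Suppose that $K_{jj}=\kappa>0$ for all $j$, and put $\alpha=\kappa/(1+\kappa)$. If $\delta\le10^{-5}\alpha^2$ and $\sqrt n\le\bar q\le n$, some contamination with $\mathbb Eq=\bar q$ forces at least $\alpha^2\bar q/576$ expected queries.*

*(c) If $K$ is block diagonal with all-ones blocks of equal size and $\delta\le10^{-5}$, it makes at least $\sqrt{nd}/48$ expected queries on uncontaminated data.*

*Moreover, if $K$ is as in (b) and $\delta\le10^{-5}\alpha^2/\sqrt n$, then for every $0\le\bar q\le n$ some contamination with $\mathbb Eq\le\bar q$ forces at least $c\alpha^2(\bar q+\Lambda)$ expected queries.*

Thus, for a fixed stationary kernel and any design, the query complexity at such inverse-polynomial accuracy is $\bar q+\Lambda$ up to logarithms. Parts (b) and (c) show that neither term of $q+\sqrt{nd}$ can be dropped in general, even at a small constant accuracy.

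Under the contamination in (b), each new query finds an outlier with probability $\bar q/n$. An algorithm with $o(n)$ expected queries therefore misses almost all of the outliers. The proof is in Appendix C.

## 5 Computation-aware inference and high-throughput BO

The audit can also return a posterior in closed form.

**Corollary 5.1.** *Assume exact corrections and Assumption 2.1 with $f_0\sim\mathcal{GP}(0,k)$. Fix $\rho\in(0,1]$ and an action matrix $S$ of rank $i$ that does not depend on the responses. There is a procedure that returns a GP $\widehat\Pi$ using*
$$\log_2\det(I+K)+\tilde O\big(q/\rho^2+\sqrt{ni}/\rho\big)$$
*expected queries, with the following property. Under every contamination, the law of $(f_0,\widehat\Pi)$ is within total variation distance $\delta$ of the law of $(f_0,\Pi_\rho)$. Here $\Pi_\rho$ is the CaGP posterior with actions $S$, computed from uncontaminated data with noise variance $1+\rho^2$.*

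*In particular, any measurably chosen credible set of $\widehat\Pi$ has prior-averaged coverage within $\delta$ of its credibility level. The variance of $\widehat\Pi$ is between $1$ and $1+\rho^2$ times that of the uncontaminated CaGP with unit noise.*

For BO, let $\gamma_T$ be the maximum of $\log_2\det(I+K)$ over designs of $T$ points.

**Corollary 5.2.** *Let the domain $\mathcal X$ be finite, let $k(x,x)\le1$, and let $f_0$ have RKHS norm at most $R$. Assume independent standard normal noise and exact corrections. An adversary may replace any responses in a batch, using all information available before that batch is audited. Let $q$ be the total number replaced.*

*There is an algorithm with $O(\log T)$ batches whose cumulative regret over $T\ge2$ evaluations is, with probability at least $1-\delta$, at most*
$$2R+C\Big(R+\sqrt{\log(4T|\mathcal X|/\delta)}\Big)\sqrt{T\gamma_T}.$$
*Its expected number of expert queries is $\tilde O\big((1+R)^2(1+\mathbb Eq+\sqrt{T\gamma_T})\big)$.*

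Both corollaries are proved in Appendix D.

## 6 Related Work

**Outlier-robust GPs.** The closest work is [1], from which we take the idea of building the prior mean from expert feedback. It gives no bound on the amount of feedback needed. Without an expert, [1, 2] bound the influence of one outlier, and [6] approximates posterior means from corrupted data. In BO, the regret bounds of [7, 8] grow with the corruption, and those of [8] are sublinear for up to roughly $T^{1/4}$ unbounded outliers. Our stronger guarantees rely on the additional feedback.

**Learning with verified data.** Trusted observations are used for list-decodable learning [9], certified computation [10], debugging regression data [11] and bandits [12, 13]. Prediction-powered and active inference [14, 15] remove bias using a subsample of verified labels. Our vector $b+\sum_l v_l$ is an estimator of this kind.

With equal leverages and outliers of unit size, such an estimator based on $h$ uniform queries has mean squared error of order $qd/h$ in the posterior metric. Making this error small takes about $qd$ queries. Theorem 4.1 avoids the factor $d$ by making the audit error part of the posterior randomness. We know of no earlier characterization of the number of verifications needed to sample a GP posterior.

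**Sampling from subsamples.** Subtracting the covariance of subsampling noise appears in [16], and exact samplers based on subsampling include [17]. Chen, Chewi, Daskalakis and Rakhlin [18] obtain high accuracy for general log-concave targets from stochastic gradients. Their noise term involves the Euclidean norm of the gradient error, which in the example above again gives $qd$. Our sampler is restricted to Gaussian targets but needs only spectral control of this error.

**Techniques.** The product identity in Lemma A.1 is an adaptive form of the Poisson estimator [19]. Approximating a signed kernel by a Markov kernel is used in [20]. The trace-exponential potential goes back to [21], and related potentials guide sampling in [22] and outlier scoring in [23]. Stage 3 is a data augmentation scheme [24].

## 7 Conclusion

In the Gaussian model with a reliable expert, about $q+\Lambda$ queries suffice to sample the posterior that a complete review would give. At high accuracy and for stationary kernels, this number is also necessary up to logarithms. Outliers then increase the expert's workload but have a negligible effect on the law of the output.

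**Limitations.** The kernel and noise level must be known, the inputs must be uncorrupted, and the expert must not wrongly confirm an outlier. Discarded or down-weighted positions cannot be selected from the noise. Theorem 4.2 concerns one draw, and each further independent draw needs another run. Corollary 5.1 does not cover actions learned from the responses. We have not optimized constants, logarithmic factors or running time, and we report no experiments.

---

# Supplementary Material

The proofs follow the order of the main text:

- Appendix A analyzes the audit and proves Theorem 4.1.
- Appendix B proves Theorem 4.2 and inequality (4).
- Appendix C proves Theorem 4.3.
- Appendix D proves Corollaries 5.1 and 5.2.

## A The Gaussian Sampler

**Lemma A.1.** *The audit of Section 3.1 has the following properties.*

*(i) $N\le n$ and $M\preceq3\tau I$.*

*(ii) The expected number of queries is at most $1+(1+2\|z\|^2)/\tau+B\sqrt{\eta/\tau}\sum_j\|a_j\|$.*

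*(iii) For every $\omega\in\mathbb R^r$,*
$$\mathbb E\Big[e^{\mathrm i\omega^\top b}\prod_{l=1}^N(1+\mathrm i\omega^\top v_l)\Big]=e^{\mathrm i\omega^\top Az}.$$

*(iv) The error $\Delta=b+\sum_lv_l-Az$ satisfies $\mathbb E\Delta\Delta^\top\preceq3\tau I$.*

*Proof:* Zero columns have rate zero and are omitted from the sums below. Before stopping, $\|M\|\le2\tau$, so all rates are bounded.

(i) The first term of (1) gives $\eta\|v\|^2/\tau\le1$ for every recorded vector. Since $\eta\ge1$, the last ring increases $\|M\|$ by at most $\tau$. The bound on $N$ is part of the stopping rule.

(ii) Define $\Psi(t)=r^{-1}\operatorname{tr}\exp(\eta M(t)/\tau)$. We use the Golden–Thompson inequality, $\operatorname{tr}e^{G+G'}\le\operatorname{tr}(e^Ge^{G'})$ for symmetric matrices. Since $e^x-1\le2x$ on $[0,1]$, we also have $\exp(\eta vv^\top/\tau)\preceq I+2\eta vv^\top/\tau$.

A ring of clock $j$ at time $t$ therefore increases $\Psi$ by at most
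$$\frac{2\eta}{\tau}e^{\eta t}\,v^\top W(t)v=2\eta e^{\eta t}\frac{z_j^2}{p_j(t)^2}\cdot\frac{a_j^\top W(t)a_j}{\tau}\le2\eta e^{\eta t}\frac{z_j^2}{p_j(t)}.$$
Multiplying by the rate $p_j(t)$, summing over $j$ and integrating gives
$$\mathbb E\Psi(t\wedge\zeta)\le1+2\|z\|^2(e^{\eta t}-1)\le(1+2\|z\|^2)e^{\eta t}.\tag{S1}$$
Since $AA^\top\preceq I$, we have $\sum_ja_j^\top W(t)a_j\le\operatorname{tr}W(t)=e^{-\eta t}\Psi(t-)$. Hence
$$\mathbb EN=\mathbb E\int_0^\zeta\sum_jp_j(t)\,dt\le B\sqrt{\eta/\tau}\sum_j\|a_j\|+\frac{1+2\|z\|^2}{\tau}.$$

If $\|M(\zeta)\|>2\tau$, then $\Psi(\zeta)>e^{2\eta}/r$. By (S1) at $t=1$ and Markov's inequality, this has probability at most $r(1+2nB^2)e^{-\eta}\le1/n$. The number of distinct queries is at most $N+n\mathbf 1\{\|M(\zeta)\|>2\tau\}$, including when the audit stops because $N=n$. This proves (ii).

(iii) Let $t_l$ be the ring times, and put
$$Y(t)=e^{-\mathrm it\omega^\top Az}\prod_{t_l\le t}(1+\mathrm i\omega^\top v_l).$$
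Between rings, its derivative is $-\mathrm i\omega^\top Az\,Y(t)$. The compensator of its jumps has rate
$$Y(t-)\sum_jp_j(t)\frac{\mathrm i\,\omega^\top a_jz_j}{p_j(t)}=\mathrm i\omega^\top Az\,Y(t-).$$
These terms cancel, so $Y(t\wedge\zeta)$ is a bounded martingale and $\mathbb EY(\zeta)=1$. Substituting $b=(1-\zeta)Az$ gives (iii).

(iv) The process $\sum_{t_l\le t}v_l-tAz$, stopped at $\zeta$, is likewise a bounded martingale. Its terminal value is $\Delta$ and its quadratic variation is $M$. Thus $\mathbb E\Delta\Delta^\top=\mathbb EM\preceq3\tau I$. ∎

**Proof of Theorem 4.1.** The query bound follows from Lemma A.1(ii) with $\tau=1/(3L)$.

For accuracy, let $\psi(g)=(1+g/\sqrt L)\varphi(g)$. Then
$$\int e^{\mathrm isg}\psi(g)\,dg=(1+\mathrm is/\sqrt L)e^{-s^2/2}.$$
The negative part of $\psi$ has mass $\epsilon_L\le\varphi(\sqrt L)/\sqrt L\le\delta/(4n)$. Consequently $\int|\psi|=1+2\epsilon_L$. The sampler uses the probability density $\bar\psi=\psi_+/(1+\epsilon_L)$, which satisfies $\bar\psi\le|\psi|$.

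Condition on the audit. Let $\mathsf S$ be the signed measure on $\mathbb R^r$ obtained from (2) by replacing each density $\bar\psi$ with $\psi$. Its Fourier transform is
$$e^{\mathrm i\omega^\top b}\,e^{-\omega^\top(I-LM)\omega/2}\prod_l(1+\mathrm i\omega^\top v_l)e^{-L(\omega^\top v_l)^2/2}=e^{-\|\omega\|^2/2}\,e^{\mathrm i\omega^\top b}\prod_l(1+\mathrm i\omega^\top v_l).$$
The total mass of $|\mathsf S|$ is at most $(1+2\epsilon_L)^n$, so we may average over the audit. Lemma A.1(iii) and uniqueness of Fourier transforms give
$$\mathbb E\mathsf S=\mathcal N(Az,I).$$

Finally, $\prod_l\psi(g_l)\le\prod_l|\psi(g_l)|$, and the difference $\prod_l|\psi(g_l)|-\prod_l\bar\psi(g_l)$ is nonnegative. Its integral is $(1+2\epsilon_L)^N-1\le e^{\delta/2}-1\le\delta$. Thus every Borel set $E$ satisfies
$$\mathsf S(E)\le\mathbb P(\mathrm{Sample}(A,z)\in E\mid\text{audit})+\delta.$$
Averaging and taking the supremum over $E$ completes the proof. ∎

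## B Sampling the Reviewed Posterior

Let $P_*=I+\sum_jw_j\phi_j\phi_j^\top$, so that $s_j^2=\phi_j^\top P_*^{-1}\phi_j$. For $j\notin J$, the matrix $P_J$ dominates both $P_*$ and $\phi_j\phi_j^\top$. Hence $\|a_j\|\le\min(1,s_j)$, and
$$\sum_{j\notin J}\|a_j\|\le\Lambda\quad\text{for every }J.\tag{S2}$$

**Lemma B.1.** *We have $\Lambda\le q+\sqrt{nd}$. Stage 1 makes at most $q+C\ell\Lambda$ queries, of which at most $\log_2\det P_*$ have $w_j=1$.*

*Proof:* Since $P_*\preceq I+\Phi^\top\Phi$,
$$\sum_jw_js_j^2=\operatorname{tr}(I-P_*^{-1})\le d.$$
At most $q$ indices have $w_j<1$. Applying Cauchy–Schwarz to the other indices gives the first claim.

Each Stage 1 query with $w_j=1$ at least doubles the determinant of $I+\sum_{l\in Z}w_l\phi_l\phi_l^\top$. This matrix is increasing and is bounded by $P_*$, so there are at most $\log_2\det P_*$ such queries.

For $0\le x\le\|K\|$, we have $\log(1+x)\le\frac{x}{1+x}(1+\log(1+\|K\|))$. Applying this to the eigenvalues of $P_*-I$ gives $\log\det P_*\le C\ell\sum_jw_js_j^2$. Finally, $w_js_j^2\le\min(1,s_j^2)\le\min(1,s_j)$. ∎

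The next lemma shows that clipping rarely affects an exact posterior draw. Given $y$, draw $F_*\sim\Pi$ and an independent $\chi\sim\mathcal N(0,I)$. Define
$$U_j=w_jy_j+(1-w_j)F_*(x_j)+\sqrt{1-w_j}\,\chi_j,$$
$$\varepsilon(y)=\mathbb P\big(|U_j-m(x_j)|>B_0\text{ for some }j\notin Z\ \big|\ y\big).$$
Neither $Z$ nor $m$ depends on $\tilde y$, so neither does $\varepsilon(y)$.

**Lemma B.2.** *Under Assumption 2.1, $\mathbb E\,\varepsilon(y)\le2ne^{-8\ell}$.*

*Proof:* The set $Z$ depends only on $K$ and $w$, so it is deterministic. For $j\notin Z$, the posterior variance at $x_j$ is at most one, both given the verdicts on $Z$ and under $\Pi$. Writing $\mu$ for the mean of $\Pi$,
$$\begin{aligned}U_j-m(x_j)={}&\sqrt{w_j}\,\xi_j+\sqrt{1-w_j}\,\chi_j+(1-w_j)(F_*-\mu)(x_j)\\&+(1-w_j)(\mu-f_0)(x_j)+(f_0-m)(x_j).\end{aligned}$$
The five terms are jointly Gaussian. If $f_0$ is drawn from the prior, each is centered and has variance at most one.

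If $f_0$ is fixed, write $f_0(X)=\Phi\beta_0$ with $\|\beta_0\|\le R$. Then
$$(\mu-f_0)(x_j)=-\phi_j^\top P_*^{-1}\beta_0+\phi_j^\top P_*^{-1}\sum_l\sqrt{w_l}\,\xi_l\phi_l.\tag{S3}$$
Since $P_*\succeq I$, this has mean at most $Rs_j$ in absolute value and variance at most $s_j^2$. The same argument applies to $m$, with the weights outside $Z$ set to zero.

In both cases, $U_j-m(x_j)$ has mean at most $2R$ in absolute value and standard deviation at most $5$. It exceeds $B_0$ in absolute value with probability at most $2e^{-400\ell/50}$. A union bound finishes the proof. ∎

Define the excess precision
$$D_J=P_J-P_*=\sum_{j\notin J}(1-w_j)\phi_j\phi_j^\top.$$

**Lemma B.3.** *Stage 2 makes at most $C\ell^2(1+q+\sqrt\ell\,\Lambda)$ expected queries. With probability at least $1-\delta/4$, it ends with $D_J\preceq P_J/2$.*

*Proof:* Each of the $\nu^2$ audits has $\|z\|^2\le q$. The cost follows from Lemma A.1(ii) and (S2).

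Condition on $J$ at the start of a round, and let $O=\{j\notin J:w_j<1\}$. For $j\in O$, let $\pi_j$ be the probability that one audit does not query $j$. Given the history of that audit, the unqueried signs are still independent and uniform, while $b+\sum_lv_l$ is determined. Lemma A.1(iv) therefore gives
$$\sum_{j\in O}\pi_ja_ja_j^\top\preceq\mathbb E\Delta\Delta^\top\preceq I/8.$$

Except with probability $n2^{-\nu}$, the round queries every $j\in O$ with $\pi_j\le1/2$. The other indices satisfy $\sum_{j\in O:\pi_j>1/2}a_ja_j^\top\preceq I/4$. On this event, the updated set $J'$ satisfies
$$D_{J'}\preceq P_J/4=(P_*+D_J)/4.$$

All rounds succeed except with probability $\nu n2^{-\nu}\le\delta/4$. Initially $D_Z\preceq\|K\|I\preceq\|K\|P_*$. After $\nu$ successful rounds,
$$D_J\preceq(1/3+4^{-\nu}\|K\|)P_*\preceq P_*.$$
Since $P_J=P_*+D_J$, the claim follows. ∎

**Proof of Theorem 4.2.** (i) If $j$ is not an outlier, then $u_j=\tilde y_j$ in (3), so $z_j=0$. Thus $\|z\|^2\le4B_0^2q$ at every step, whatever the values of $\theta$ and $\chi$. By Theorem 4.1 and (S2), Stage 3 makes at most $C\ell^2(1+B_0^2q+B_0\Lambda)$ expected queries. Adding Lemmas B.1 and B.3 proves (i).

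(ii) Fix $(\tilde y,y,w)$ and a successful outcome $J$ of Stage 2. We use the coordinates $\theta=P_J^{1/2}\beta$, in which $f(x_j)=a_j^\top\theta$.

*A stationary chain.* For $j\notin J$, introduce latent responses with
$$u_j\mid f\sim\mathcal N(f(x_j),1),\qquad y_j\mid u_j\sim\mathcal N(u_j,1/w_j-1).$$
Here $u_j=y_j$ if $w_j=1$, and there is no observation if $w_j=0$. Integrating out $u$ gives the posterior $\Pi$.

The conditional law of $u$ given $(\theta,y)$ is the one in (3). The conditional law of $\theta$ given $(u,y)$ is
$$\mathcal N\Big(\sum_{j\in J}w_jy_ja_j+\sum_{j\notin J}u_ja_j,\ I\Big).$$
Alternating these two draws therefore preserves $\Pi$.

*Clipping.* Define the clipped chain by $\theta\mapsto G(\theta,\chi)+g$, where $g\sim\mathcal N(0,I)$ and
$$G(\theta,\chi)=\sum_{j\in J}w_jy_ja_j+\sum_{j\notin J}\operatorname{clip}_j(u_j)a_j.$$
Start the clipped and unclipped chains from the same draw of $\Pi$, and use the same noise in both. At each step, the latent responses of the unclipped chain have the law of $(U_j)_{j\notin J}$. Since $Z\subseteq J$, the chains agree for $\nu$ steps except with probability $\nu\varepsilon(y)$.

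*Mixing.* Each $\operatorname{clip}_j$ is nondecreasing and $1$-Lipschitz. Hence there are $c_j\in[0,1-w_j]$ such that
$$G(\theta,\chi)-G(\theta',\chi)=\sum_{j\notin J}c_ja_ja_j^\top(\theta-\theta').$$
The matrix on the right lies between $0$ and $P_J^{-1/2}D_JP_J^{-1/2}\preceq I/2$. So $G(\cdot,\chi)$ is $1/2$-Lipschitz. Its range has diameter at most $2B_0\sqrt n$, because $\|A_J\|\le1$.

Couple the clipped chains started from $0$ and from $\Pi$ with common noise. Their conditional means at step $\nu$ differ by at most $2^{2-\nu}B_0\sqrt n$. The total variation distance between two Gaussians with identity covariance is at most half the distance between their means. The final laws thus differ by at most $2^{1-\nu}B_0\sqrt n\le\delta/4$.

*Simulation.* Given $(\theta,\chi)$, the vector $z$ in (3) is fixed. By Theorem 4.1, each step of Stage 3 is within $\delta/(4\nu)$ of a step of the clipped chain. These errors add up to at most $\delta/4$.

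Including the failure probability of Stage 2, we obtain, for every $\tilde y$,
$$\mathrm{TV}(Q,\Pi)\le3\delta/4+\nu\varepsilon(y).$$
Lemma B.2 gives $\nu\,\mathbb E\varepsilon(y)\le2\nu ne^{-8\ell}\le\delta/4$, which proves (ii). ∎

**Proof of (4).** For $Q'=(1-1/n)Q+\Pi/n$, the density $h=d\Pi/dQ'$ is at most $n$. On $[0,n]$, we have
$$h\log h-h+1\le(h-1)_+\log n+(1-h)_+.$$
Integrating against $Q'$ gives $\mathrm{KL}(\Pi\|Q')\le(1+\log n)\mathrm{TV}(Q',\Pi)$. Since $\mathrm{TV}(Q',\Pi)\le\mathrm{TV}(Q,\Pi)$, Theorem 4.2(ii) applies. ∎

## C Lower Bounds

Here all $w_j=1$. Put $A=P_*^{-1/2}\Phi^\top$, and represent an output $F$ by $\theta=P_*^{1/2}\Phi^+F(X)$, where $\Phi^+$ is the pseudoinverse. Under $\Pi$, we have $\theta\sim\mathcal N(Ay,I)$. Also, $A^\top A=K(K+I)^{-1}$, and the $j$th column of $A$ has norm $s_j\le1$.

Parts (b) and (c) use the following comparison.

**Lemma C.1.** *Let $\alpha\in(0,1]$ and $\delta\le10^{-5}\alpha^2$. Let $\mathbb P_0,\mathbb P_1$ be laws of $(f_0,y,\tilde y)$. Under each, suppose that $f_0$ follows the prior and that $\xi=y-f_0(X)$ has independent coordinates and is independent of $f_0$. Suppose also that:*

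- *under $\mathbb P_0$, $\xi$ is standard normal;*
- *the likelihood ratio of $\xi$ under $\mathbb P_1$ to $\xi$ under $\mathbb P_0$ has second moment at most $6$ under $\mathbb P_0$;*
- *$\operatorname{Var}_1(\xi_j)\le2$ for all $j$, and $\alpha/2\le\|A\,\mathbb E_1\xi\|^2\le1$.*

*Then, for any $\delta$-accurate algorithm, the two laws of $(f_0,F)$ have total variation distance at least $\alpha/48$.*

*Proof:* Let $v$ be the unit vector along $A\,\mathbb E_1\xi$, and put $V=v^\top(\theta-Af_0(X))$.

First suppose that $F$ is an exact draw from $\Pi$. Then $V$ is $v^\top A\xi$ plus an independent standard normal. Its second moments under $\mathbb P_0$ and $\mathbb P_1$ are at most $2$ and $4$, and its means differ by at least $\sqrt{\alpha/2}$. For its two laws $\lambda_0,\lambda_1$, Cauchy–Schwarz gives
$$\alpha/2\le\int x^2\,d|\lambda_1-\lambda_0|\int d|\lambda_1-\lambda_0|\le12\,\mathrm{TV}(\lambda_0,\lambda_1).$$

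Now replace the exact draw by the algorithm's output. Under $\mathbb P_0$, this changes the law by at most $\delta$. Under $\mathbb P_1$, regard the conditional law of $\tilde y$ given $(f_0,y)$ as a contamination. A change of measure, Cauchy–Schwarz and $\mathrm{TV}^2\le\mathrm{TV}$ give $\mathbb E_1\mathrm{TV}(Q,\Pi)\le\sqrt{6\delta}$. The remaining distance is at least $\alpha/24-\delta-\sqrt{6\delta}\ge\alpha/48$. ∎

**Proof of Theorem 4.3.** (a) Draw $y$ from the model, and obtain $y'$ by redrawing its $j$th noise coordinate. Report $\tilde y=y$, and compare the runs in which the true responses are $y$ and $y'$. Both are valid instances. With common random numbers, the runs agree unless the uncontaminated run queries $j$.

For independent standard normals $g,g'$, the expected total variation distance between the two target posteriors is
$$\mathbb P\big(|g|\le s_j|g'|/\sqrt2\big)=\frac2\pi\arctan\frac{s_j}{\sqrt2}\ge\frac{s_j}3.$$
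By the triangle inequality, $j$ is queried with probability at least $s_j/3-2\delta$. Summing over $j$ proves (a).

(b) We first find $\sigma\in\{-1,1\}^n$ such that
$$\|A\sigma\|^2\ge\alpha n/2.\tag{S4}$$
Following the rounding argument of [25], take the coordinatewise signs of a draw from $\mathcal N(0,K)$. Then
$$\mathbb E\sigma\sigma^\top=\frac2\pi\arcsin(K/\kappa)\succeq\frac{2}{\pi\kappa}K.$$
Here arcsine acts entrywise, and the inequality follows from its nonnegative power series and the Schur product theorem. The eigenvalues of $K$ average to $\kappa$, and $x^2/(1+x)$ is convex on $[0,\infty)$. Therefore
$$\mathbb E\|A\sigma\|^2\ge\frac2{\pi\kappa}\operatorname{tr}K^2(K+I)^{-1}\ge\frac2\pi\alpha n,$$
so some fixed $\sigma$ satisfies (S4).

Put $\epsilon=\bar q/n$ and $t=\sqrt n/\bar q\le1$. Draw $\tilde y=f_0(X)+\tilde\xi$ from the model. Independently for each $j$, set $\xi_j=\tilde\xi_j$ with probability $1-\epsilon$. Otherwise draw $\xi_j$ afresh, from $\mathcal N(0,1)$ under $\mathbb P_0$ and from $\mathcal N(t\sigma_j,1)$ under $\mathbb P_1$.

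The law $\mathbb P_0$ is a valid instance with $\mathbb Eq=\bar q$. The likelihood ratio of $\xi$ has second moment
$$\big(1+\epsilon^2(e^{t^2}-1)\big)^n\le\big(1+(e-1)/n\big)^n<6.$$
Moreover, $\operatorname{Var}_1(\xi_j)\le2$ and $\mathbb E_1\xi=\sigma/\sqrt n$. So Lemma C.1 applies.

The pair $(f_0,\tilde y)$ has the same law in both experiments. Given this pair, the verdicts are independent, and each has KL divergence $\epsilon t^2/2=1/(2\bar q)$ between $\mathbb P_0$ and $\mathbb P_1$. Let $h$ be the expected number of queries under $\mathbb P_0$. The chain rule bounds the divergence between the two laws of $(f_0,F)$ by $h/(2\bar q)$. Pinsker's inequality now gives $\sqrt{h/(4\bar q)}\ge\alpha/48$, which proves (b).

(c) Let the blocks have size $n_0$. Let $\mathbb P_0$ be the uncontaminated model, with $h$ expected queries. Some block $E$ receives at most $hn_0/n$ expected queries.

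Under $\mathbb P_1$, keep the same $\tilde y$, and obtain $y$ by adding $1$ to each coordinate in $E$ independently with probability $n_0^{-1/2}$. The likelihood ratio of $\xi$ has second moment $(1+(e-1)/n_0)^{n_0}<6$. The variances are at most $2$, and
$$\|A\,\mathbb E_1\xi\|^2=n_0/(n_0+1)\in[1/2,1].$$
Thus Lemma C.1 applies with $\alpha=1$.

The coupled runs differ only if the uncontaminated run queries a shifted coordinate. This has probability at most $h\sqrt{n_0}/n$. Since $d\le n/n_0$, we get $h\ge n/(48\sqrt{n_0})\ge\sqrt{nd}/48$.

For the final assertion, (S4) gives $\Lambda\ge\|A\sigma\|\ge\sqrt{\alpha n/2}$. Under the stated bound on $\delta$, part (a) gives at least $\Lambda/6$ queries. This suffices when $\bar q<\sqrt n$, since then $\bar q\le\Lambda\sqrt{2/\alpha}$. Otherwise take the larger of the bounds in (a) and (b). ∎

## D Proofs of the Corollaries

**Proof of Corollary 5.1.** Run Stage 1, which makes at most $\log_2\det(I+K)$ queries by Lemma B.1. Define vectors $\bar y$ and $\hat y$ that both equal $y$ on $Z$. Outside $Z$, put $\bar y_j=\operatorname{clip}_j(y_j)$ and $\hat y_j=\operatorname{clip}_j(\tilde y_j)$. The learner knows $\hat y$. By Lemma B.2, $\bar y=y$ except with probability at most $\delta/2$.

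Let $A=(S^\top S)^{-1/2}S^\top$ and $z=(\bar y-\hat y)/\rho$. Then $AA^\top=I_i$, and
$$\sum_j\|a_j\|\le\sqrt{ni},\qquad |z_j|\le2B_0/\rho,\qquad\|z\|^2\le4B_0^2q/\rho^2.$$
Apply Theorem 4.1 with accuracy $\delta/2$, which gives the stated cost. Jointly with $f_0$, the vector $A\hat y+\rho\,\mathrm{Sample}(A,z)$ is within total variation distance $\delta$ of $A(y+\rho g)$, where $g\sim\mathcal N(0,I_n)$ is independent of $(f_0,y)$.

The posterior $\Pi_\rho$ is the conditional law of $f_0$ given $A(y+\rho g)$. Define $\widehat\Pi$ by inserting the simulated vector into the same Gaussian conditioning formula. Data processing gives the total variation bound. The coverage claim follows because credible sets of a true conditional law have exact prior-averaged coverage.

Finally, the CaGP variance at $x$ with noise variance $t$ equals
$$\min_{u\in\mathbb R^i}\big\{\operatorname{Var}\big(f_0(x)-u^\top S^\top f_0(X)\big)+t\|Su\|^2\big\}.$$
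Changing $t$ from $1$ to $1+\rho^2$ multiplies this by a factor in $[1,1+\rho^2]$. ∎

**Proof of Corollary 5.2.** We use the batched elimination scheme of [26], with batch sizes $1,2,4,\dots$ and an audited posterior draw as the estimate. Initially all points are active. The last batch is truncated at the horizon and is not audited.

Within a batch of size $n$, choose each input to maximize the posterior variance over the active set, conditioning only on earlier inputs of that batch. These variances do not depend on the responses. They decrease as inputs are added, and $u\le\log_2(1+u)$ on $[0,1]$. Hence the final variance at every active point satisfies
$$s(x)^2\le n^{-1}\log_2\det(I+K)\le\gamma_T/n.$$

Put $\Gamma=R+2\sqrt{\log(4T|\mathcal X|/\delta)}$. Draw $F$ by running Algorithm 1 on this batch with accuracy $\delta/(2T)$. Keep the active points at which $F$ is within $2\Gamma\sqrt{\gamma_T/n}$ of its maximum over the active set.

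Given the past, the batch design is fixed and its noise is fresh, so Assumption 2.1 holds. For an exact posterior draw, $F(x)-f_0(x)$ is Gaussian with mean at most $Rs(x)$ in absolute value and variance at most $2s(x)^2$. This follows from (S3) after adding $x$ to the design with weight zero. Theorem 4.2(ii) and a union bound show that, with probability at least $1-\delta$,
$$|F(x)-f_0(x)|\le\Gamma\sqrt{\gamma_T/n}$$
at every active point of every audited batch.

On this event, a maximizer of $f_0$ is never eliminated, and each surviving point has regret at most $4\Gamma\sqrt{\gamma_T/n}$. The next batch therefore contributes at most $8\Gamma\sqrt{n\gamma_T}$ to the regret. The first evaluation contributes at most $2R$. Summing over the geometric batch sizes gives the regret bound.

Each audited batch has $\Lambda\le\sqrt{n\gamma_T}$ and $\|K\|\le T$. Summing Theorem 4.2(i) over the batches gives the query bound. ∎
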